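# THE MINIMAL RISK OF SLOPE PATTERN RECOVERY BY CONVEX PENALIZED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

SLOPE can identify the signs, the clusters and the ranking of regression coefficients if the penalty is large and the signal is larger still. We determine the cost of this property under Gaussian noise. Consider any design and any convex penalty, not depending on the response, such that penalized least squares recovers the SLOPE pattern of every $s$-sparse vector in $\mathbb R^p$ with probability at least $1-\delta>1/2$ in the strong-signal limit. We prove that, as $p/\delta\to\infty$, the worst-case prediction risk is at least

$$(1-o(1))\,\sigma^2\sum_{i=0}^{s-1}\Big(\sqrt{2\log(p/\delta)}+2i\sqrt{\log(s/\delta)}\Big)^2,$$

and that SLOPE attains this bound under an orthogonal design. For $s=p$ and fixed $\delta$ the optimum is $(4/3+o(1))\sigma^2p^3\log p$, while a nonconvex rule needs only $O(\sigma^2p\log p)$. For vectors with at most one tie or zero we find the optimum exactly, for every $p$. We also determine, up to a constant factor, the signal strength that SLOPE needs under the best normalized design.

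*MSC2020 subject classifications:* Primary 62J05; secondary 62J07, 62C20.

*Keywords and phrases:* linear regression, SLOPE, pattern recovery, convex penalty, lower bound.

## 1. Introduction.

A penalized regression estimator is often expected both to estimate the coefficients accurately and to reveal their low-dimensional structure. We study the conflict between these aims in the model

$$Y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p},\quad\varepsilon\sim\mathrm N(0,\sigma^2I_n),\tag{1.1}$$

for estimators that solve

$$\text{minimize }\Big[\tfrac12\|Y-Xb\|_2^2+f(b)\Big]\text{ over }b\in\mathbb R^p\tag{1.2}$$

with a convex penalty $f$. The choice $f=\lambda\|\cdot\|_1$ gives LASSO [16]. The choice

$$f(b)=J_\Lambda(b)=\sum_{i=1}^p\lambda_i|b|_{(i)},\qquad|b|_{(1)}\ge\dots\ge|b|_{(p)},\quad\lambda_1>\dots>\lambda_p>0,$$

gives SLOPE [3], which is known as OSCAR [4] when the weights form an arithmetic progression.

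The structure visible to SLOPE is the *pattern* of $\beta$: its signs, its clusters of equal absolute values and the order of these clusters [12]. Bogdan, Dupuis, Graczyk, Kołodziejek, Skalski, Tardivel and Wilczyński [2] characterized pattern recovery by two conditions. Their dual norm condition needs a penalty that is large relative to the noise, and their positivity condition needs gaps between clusters that are large relative to the penalty. They deduced that, under an open irrepresentability condition, the pattern of a sufficiently strong signal is recovered with high probability. This theory was extended to general polyhedral penalties in [7, 8]. These results do not say how small the estimation error can be while the pattern is recovered, or whether another penalty or design would do better.

A conflict between selection and estimation is known in other settings. Consistent model selection is incompatible with minimax-rate estimation [9, 18]. Those results apply to nonconvex procedures too, so they do not isolate the cost of convexity. The work closest to ours is that of Bellec [1], who introduced the large signal bias of a seminorm penalty and used it to bound the risk of LASSO from below for any design. His bounds are expressed through the given penalty and design. Lower bounds over classes of convex penalties are obtained in [6, 15] for random designs in proportional asymptotics, with no requirement of exact recovery. Drawbacks of a particular convex clustering penalty, and a nonconvex alternative, are discussed in [13].

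In this article we minimize the worst-case prediction risk over *all convex penalties and all designs*, subject to pattern recovery for strong signals. Our main result, Theorem 10, gives this minimum with its sharp constant for $s$-sparse vectors, uniformly in $s$, as $p/\delta\to\infty$. Here $\delta<1/2$ is the permitted probability of failure. For $s=p$ and fixed $\delta$ the minimum is

$$\big(\tfrac43+o(1)\big)\sigma^2p^3\log p,\tag{1.3}$$

whereas least squares has risk at most $\sigma^2p$. SLOPE attains the minimum to first order, so in this sense the recovery property found in [2] cannot be obtained more cheaply from another convex penalty. Theorem 8 is an exact counterpart for every $p$, for vectors with at most one tie or zero. Theorem 11 shows how large the gaps in the positivity condition must be.

The penalty need not be symmetric, homogeneous or polyhedral, and it may be tailored to $X$. It may not depend on $Y$. In particular, our lower bounds do not apply to the thresholded and two-step estimators of [7, 8].

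The proof has three steps. Recovery forces the penalty, viewed at large scale, to have a kink wherever two clusters merge or one vanishes. A Gaussian inequality adds up the biases caused by these kinks. Finally, this total is smallest when the design is orthogonal.

## 2. Preliminaries and basic notions.

Throughout, $0<\delta<1/2$ and $\|\cdot\|$ is the Euclidean norm. By scaling, we take $\sigma=1$ in all lemmas and proofs. For a subspace $W$, we write $P_W$ and $P_W^\perp$ for the orthogonal projections onto $W$ and $W^\perp$, and $\gamma_W$ for the standard Gaussian measure on $W$. Let $\bar\Phi$ be the standard normal tail function, and define $z(x)\ge0$ for $x>0$ by

$$2\bar\Phi(z(x))=\min\{x,1\}.$$

We use the standard facts that $2\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$ and that $z(x)-\sqrt{2\log_+(1/x)}$ is bounded.

### 2.1. *Patterns and pattern spaces.*

As in [2, 12], $\mathrm{patt}(b)_i$ is $\mathrm{sign}(b_i)$ times the rank of $|b_i|$ among the distinct nonzero absolute values of $b$. A *cluster* is a maximal set of indices that share a nonzero absolute value. We write $\mathrm{gap}(b)$ for the smallest distance between distinct elements of $\{0,|b_1|,\dots,|b_p|\}$, with $\mathrm{gap}(0)=\infty$. The set of vectors with at most $s$ nonzero coordinates is $\Sigma_s$.

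A *pattern space* is the linear span $V_M$ of the vectors with a given pattern $M$. It is defined by equations of the forms $b_i=0$ and $b_i=\pm b_j$, so membership in it depends only on the pattern. The signed indicator vectors of the clusters of $M$ form a basis of $V_M$.

DEFINITION 1. A *$k$-marked space* is a pattern space $V$ with $k$ distinguished clusters. Let $c_1,\dots,c_k$ be the corresponding coordinates in the above basis. The $k$ subspaces $\{c_i=0\}$ of $V$ are its *zero walls*. The $k(k-1)$ subspaces $\{c_i=\pm c_j\}$, $i<j$, are its *tie walls*.

Every wall is again a pattern space. We also recall from [2, 12] that $\partial J_\Lambda(b)$ depends only on $\mathrm{patt}(b)$, and that

$$\partial J_\Lambda(b)=\{\pi\in\mathrm{conv}(\text{signed permutations of }\Lambda):\ \pi'b=J_\Lambda(b)\}.\tag{2.1}$$

### 2.2. *Convex estimators.*

A *convex estimator* is a measurable map $y\mapsto\hat\beta(y)$ that solves (1.2) for every $Y=y$, where $f:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is a fixed proper convex function. A *cone* is a set closed under multiplication by positive scalars.

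DEFINITION 2. An estimator *recovers patterns at level $\delta$* on a cone $\mathcal C\subset\mathbb R^p$ if

$$\liminf_{l\to\infty}\ \mathbb P\big(\mathrm{patt}(\hat\beta(lX\beta+\varepsilon))=\mathrm{patt}(\beta)\big)\ge1-\delta\qquad\text{for every }\beta\in\mathcal C.$$

Its *risk* on $\mathcal C$ is $\sup_{\beta\in\mathcal C}\mathbb E\|X\hat\beta(X\beta+\varepsilon)-X\beta\|^2$. We denote by $R^*(\mathcal C,\delta)$ the infimum of this risk over all $n$, all $X\in\mathbb R^{n\times p}$ and all convex estimators that recover patterns at level $\delta$ on $\mathcal C$.

No uniformity in $\beta$ is required in the limit. Since $1-\delta>1/2$, recovery implies

$$\beta,\tilde\beta\in\mathcal C,\quad X\beta=X\tilde\beta\quad\Longrightarrow\quad\mathrm{patt}(\beta)=\mathrm{patt}(\tilde\beta).\tag{2.2}$$

Hence $X$ is injective on each pattern space contained in $\mathcal C$, and distinct such spaces have distinct images.

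The residual $r(y)=y-X\hat\beta(y)$ satisfies $X'r(y)\in\partial f(\hat\beta(y))$. Monotonicity of $\partial f$ gives

$$(r(y)-r(\tilde y))'(X\hat\beta(y)-X\hat\beta(\tilde y))\ge0.\tag{2.3}$$

Together with the Cauchy–Schwarz inequality, monotonicity also gives the familiar bound (compare [10])

$$\|X\hat\beta(X\beta+\varepsilon)-X\beta\|\le\|\varepsilon-r_0\|\qquad\text{whenever }X'r_0\in\partial f(\beta).\tag{2.4}$$

## 3. A lower bound for all convex penalties and all designs.

In Lemmas 1 and 2 we fix a design and a convex estimator that recovers patterns at level $\delta$ on a cone $\mathcal C$ and has risk $R<\infty$ there.

### 3.1. *The set of residuals.*

Let $K$ be the closed convex hull of $\{r(y):y\in\mathbb R^n\}$, and let $F(u)$ be the set of maximizers of $r'u$ over $r\in K$. For a pattern space $V$ put

$$\varphi_V(u)=\sup_{r\in K}r'u,\qquad u\in XV.$$

Part (ii) of the next lemma is a version of Bellec's large signal bias [1]. Part (iii) plays the role of the dual norm condition of [2].

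LEMMA 1. *Let $V$ be a pattern space, almost all of whose points belong to $\mathcal C$, and let $W=XV$.*

(i) *The set $P_WK$ is bounded, so $\varphi_V$ is convex and Lipschitz on $W$.*

(ii) *We have $R\ge\dim W+\int\|\nabla\varphi_V\|^2\,d\gamma_W$.*

(iii) *If $V_0\subset V$ is a pattern space, $W_0=XV_0$ and $\beta\in V_0\cap\mathcal C$, then the convex set $P_{W_0}^\perp F(X\beta)$ has $\gamma_{W_0^\perp}$-measure at least $1-\delta$.*

PROOF. Let $u=X\beta$ with $\beta\in V\cap\mathcal C$, and put $r_l=r(lu+\varepsilon)$ for $l\in\mathbb N$. By (2.3), for every $y$,

$$(r_l-r(y))'(lu+\varepsilon-r_l-X\hat\beta(y))\ge0.$$

Dividing by $l$ shows that every accumulation point of $(r_l)$ lies in $F(u)$. The prediction error at the signal $l\beta$ is $\varepsilon-r_l$, so Fatou's lemma yields

$$R\ge\mathbb E\liminf_l\|\varepsilon-r_l\|^2\ge\mathbb E\,\mathrm{dist}^2(\varepsilon,F(u)).\tag{3.1}$$

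In particular $F(u)\ne\emptyset$. The convex function $\varphi_V$ is therefore finite on a dense subset of $W$, hence on all of $W$. This proves (i).

We have $P_WF(u)\subset\partial\varphi_V(u)$. At a point of differentiability, (3.1) thus gives

$$R\ge\mathbb E\|P_W\varepsilon-\nabla\varphi_V(u)\|^2=\dim W+\|\nabla\varphi_V(u)\|^2.$$

Integrating over $u$ proves (ii).

For (iii), the reverse Fatou lemma shows that, with probability at least $1-\delta$, the pattern is recovered for infinitely many $l$. For these $l$ the fitted value lies in $W_0$, so $P_{W_0}^\perp r_l=P_{W_0}^\perp\varepsilon$. The vectors $P_{W_0}r_l$ are bounded by (i). An accumulation point is then an element of $F(u)$ whose projection onto $W_0^\perp$ is $P_{W_0}^\perp\varepsilon$. □

### 3.2. *Kinks along the walls.*

Let $\varphi$ be a finite convex function on a Euclidean space, with directional derivatives $D\varphi(u;\cdot)$. Let $H$ be a linear hyperplane with unit normal $\nu$. The *kink* of $\varphi$ across $H$ at $u\in H$ is

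$$\kappa(u)=\tfrac12\big(D\varphi(u;\nu)+D\varphi(u;-\nu)\big)\ge0.$$

The next lemma says that, when many spaces share a wall, a Bonferroni correction is unavoidable.

LEMMA 2. *Let $V_1,\dots,V_N\subset\mathcal C$ be distinct pattern spaces, each containing the pattern space $V_0$ as a hyperplane. For $u\in XV_0$, let $\kappa_j(u)$ be the kink of $\varphi_{V_j}$ across $XV_0$. Then*

$$\sum_{j=1}^N2\bar\Phi(\kappa_j(u))\le\frac{\delta}{1-\delta}\le2\delta.$$

PROOF. Write $W_j=XV_j$, and let $A$ be the closure of $P_{W_0}^\perp F(u)$. By Lemma 1(iii), $A$ has Gaussian measure at least $1-\delta$ in $W_0^\perp$. Let $\pm\nu_j$ be the unit normals of $W_0$ in $W_j$. By (2.2), these $2N$ vectors are distinct.

Fix $\nu=\pm\nu_j$. Let $E(\nu)\subset W_j^\perp$ consist of the points that belong to $P_{W_j}^\perp F(u+\nu/l)$ for infinitely many $l\in\mathbb N$. By Lemma 1(iii), its Gaussian measure is at least $1-\delta$. For $x\in E(\nu)$ and such $l$, choose $r_l\in F(u+\nu/l)$ with $P_{W_j}^\perp r_l=x$. By Lemma 1(i), these vectors have an accumulation point $r_*$. For every $r\in K$,

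$$(r_l-r)'(u+\nu/l)\ge0,$$

so $r_*\in F(u)$. If $r\in F(u)$, then $(r_l-r)'u\le0$, and hence $(r_l-r)'\nu\ge0$. Thus $r_*$ maximizes $r'\nu$ over $F(u)$. Denoting the maximum by $h(\nu)$, we obtain

$$x+h(\nu)\nu\in A,\qquad\max_{a\in A}a'\nu=h(\nu)\le D\varphi_{V_j}(u;\nu).$$

Now consider the cylinder

$$Z(\nu)=\{x+t\nu:\ x\in E(\nu),\ t>h(\nu)\}\subset W_0^\perp.$$

The point of $A$ nearest to $x+t\nu\in Z(\nu)$ is $x+h(\nu)\nu$. So a point of $Z(\nu)$ lies outside $A$, and its displacement from $A$ has direction $\nu$. The $2N$ cylinders are therefore disjoint from each other and from $A$, which gives

$$(1-\delta)\sum_{j=1}^N\big[\bar\Phi(h(\nu_j))+\bar\Phi(h(-\nu_j))\big]\le\delta.$$

The interval $[-h(-\nu_j),h(\nu_j)]$ has length at most $2\kappa_j(u)$. Among intervals of a given length the centered one has the largest Gaussian measure, so each bracket is at least $2\bar\Phi(\kappa_j(u))$. □

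### 3.3. *From kinks to risk.*

The following two lemmas are proved in the Appendix. Put

$$\psi(\rho)=\tfrac2\pi\,\rho\arcsin\rho,\qquad Q_k(t_0,t_1)=\sum_{i=0}^{k-1}\big(t_0+\sqrt2\,i\,t_1\big)^2.$$

LEMMA 3. *Let $\varphi$ be convex and Lipschitz on a Euclidean space $W$. Let $H_1,\dots,H_L$ be distinct linear hyperplanes, with unit normals $\nu_a$ and kinks $\kappa_a$. Suppose that $w_a\ge0$, $0\le\eta\le1/4$ and $\gamma_{H_a}(\kappa_a<w_a)\le\eta$ for all $a$. Then*

$$\int\|\nabla\varphi\|^2d\gamma_W\ge(1-4\eta)\,Q,\qquad\text{where }Q=\sum_{a,b=1}^Lw_aw_b\,\psi(\nu_a'\nu_b).$$

The quantity $Q$ depends on the design through the angles between the walls. The next lemma removes this dependence.

LEMMA 4. *Let $V$ be a $k$-marked space on which $X$ is injective, and let the $H_a\subset XV$ be the images of its walls. Give weight $t_0\ge0$ to the zero walls and weight $t_1\ge0$ to the tie walls, except for fractions $\alpha_0$ and $\alpha_1$ of them, which receive weight $0$. Then*

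$$Q\ge(1-2\alpha_0-3\alpha_1)\,Q_k(t_0,t_1).$$

*If $V=\mathbb R^p$, $k=p$, $\alpha_0=\alpha_1=0$ and $t_0,t_1>0$, then equality requires $X'X$ to be a multiple of $I_p$.*

All lower bounds in Section 5 rest on the following result.

THEOREM 5. *Let $\mathcal V$ be a nonempty family of distinct pattern spaces, each $k$-marked and contained in a cone $\mathcal C$. Suppose that each zero wall of a member is a zero wall of at least $N_0>0$ members, and each tie wall of a member is a tie wall of at least $N_1>0$ members. Then, for $0<\eta<1/9$,*

$$R^*(\mathcal C,\delta)\ge(1-9\eta)\,\sigma^2Q_k(t_0,t_1),\qquad t_i=z\Big(\frac{2\delta}{\eta^2N_i}\Big).$$

PROOF. Fix a design and a convex estimator that recovers patterns on $\mathcal C$ with risk $R<\infty$. Let $V_0$ be a zero wall and $u\in XV_0$. By Lemma 2, among the members having $V_0$ as a zero wall, at most $\eta^2N_0$ have a kink smaller than $t_0$ at $u$. Integrate over $u$ and sum over $V_0$. It follows that $\gamma_{XV_0}(\kappa<t_0)$ has average at most $\eta^2$ over all pairs consisting of a member $V$ and one of its zero walls $V_0$.

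Call a pair *bad* if this probability exceeds $\eta$. By Markov's inequality, the fraction $\alpha_0(V)$ of bad zero walls of $V$ has average at most $\eta$ over $V\in\mathcal V$. The same argument applies to the fraction $\alpha_1(V)$ of bad tie walls. Give weight $0$ to the bad walls. Lemmas 1(ii), 3 and 4 then yield, for each $V$,

$$R\ge(1-4\eta)\big(1-2\alpha_0(V)-3\alpha_1(V)\big)Q_k(t_0,t_1).$$

Average over $V$ and use $(1-4\eta)(1-5\eta)\ge1-9\eta$. □

A first consequence concerns signals with a few large clusters.

COROLLARY 6. *Let $s=km\le p$, and let $\mathcal C_{k,m}$ be the union of all pattern spaces with $k$ clusters, each of size $m$. As $m\to\infty$, uniformly in $k$, $p$ and $\delta$,*

$$R^*(\mathcal C_{k,m},\delta)\ge(1-o(1))\,\frac{2\log2}{3}\,(4k^2-1)\,s\,\sigma^2.$$

PROOF. Mark all clusters. A deleted cluster can be restored in at least $N_0=2^{m-1}$ ways, and a merged cluster can be split in $N_1=\frac12\binom{2m}{m}$ ways. With $\eta=1/m$ we get $t_0^2\ge(2-o(1))m\log2$ and $t_1^2\ge(4-o(1))m\log2$. Finally, $\sum_{i=0}^{k-1}(2i+1)^2=k(4k^2-1)/3$. □

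We do not claim that this corollary is sharp. However, even for $k=1$ the bound exceeds $s\sigma^2$, the risk of least squares on the true support, although these signals have only $k$ free parameters.

## 4. Minimal risk for fixed p.

### 4.1. *SLOPE under an orthogonal design.*

Let $X'X=I_p$ and $g=X'\varepsilon\sim\mathrm N(0,I_p)$. By symmetry, we may assume in this setting that $\beta_1\ge\dots\ge\beta_p\ge0$. The next lemma verifies the two recovery conditions of [2] for arithmetic weights.

LEMMA 7. *Let $\beta\in\Sigma_s$ and $\lambda_i-\lambda_{i+1}=\tau$ for $i<s$. SLOPE returns the pattern of $\beta$ if*

(a) *$|g_i|\le\lambda_p$ whenever $\beta_i=0$;*

(b) *$|g_i-g_j|\le m\tau/2$ whenever $i,j$ lie in the same cluster, of size $m$;*

(c) *$\mathrm{gap}(\beta)>\lambda_1+2\|g\|_\infty$.*

PROOF. Let $\bar g_I$ and $\bar\lambda_I$ denote averages over a cluster $I$. Put $b_i=\beta_i+\bar g_I-\bar\lambda_I$ for $i\in I$, and $b_i=0$ if $\beta_i=0$. By (c), $\mathrm{patt}(b)=\mathrm{patt}(\beta)$. It remains to check that $\pi=\beta+g-b$ belongs to $\partial J_\Lambda(b)$.

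If $A\subset I$, $|A|=j$ and $|I|=m$, then (b) gives

$$\sum_{i\in A}\pi_i=j\bar\lambda_I+\frac1m\sum_{i\in A,\ l\in I\setminus A}(g_i-g_l)\le j\bar\lambda_I+\frac{j(m-j)\tau}{2}.$$

The right side is the sum of the $j$ largest weights in $I$, and equality holds for $A=I$. Thus $\pi_I$ is majorized by $\Lambda_I$, and so it is a convex combination of permutations of $\Lambda_I$ [11]. Combining this with (a) and (2.1) completes the proof. □

### 4.2. *An exact formula.*

Let $\mathcal G$ be the cone of vectors with at least $p-1$ clusters. Their absolute values are distinct and nonzero, except possibly for one tied pair or one zero.

THEOREM 8. *For every $p\ge1$ and $0<\delta<1/2$,*

$$R^*(\mathcal G,\delta)=\sigma^2\Big[p+z(\delta)^2\sum_{i=0}^{p-1}\big(1+\sqrt2\,i\big)^2\Big].$$

*The infimum is attained by $X'X=I_p$ and SLOPE with $\lambda_i=\sigma z(\delta)\big(1+\sqrt2(p-i)\big)$. Every design that attains it has $X'X$ proportional to $I_p$.*

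PROOF. Write $z=z(\delta)$.

*Lower bound.* Consider a convex estimator that recovers patterns on $\mathcal G$ with risk $R<\infty$. Suppose that $Xv=0$ with $v\ne0$, and take $\beta$ with $p$ clusters. Then $\beta+tv\in\mathcal G$ for all but finitely many $t$, and some coordinate changes sign as $t$ varies. This contradicts (2.2), so $X$ is injective.

Take $V=\mathbb R^p$ with all coordinates marked. Let $V_0$ be a wall, and let $\nu$ be a unit normal of $W_0=XV_0$ in $XV$. Almost every $\beta\in V_0$ lies in $\mathcal G$. For such $\beta$ and $u=X\beta$, the set $P_{W_0}^\perp F(u)$ lies in the slab

$$\{x:\ -D\varphi_V(u;-\nu)\le x'\nu\le D\varphi_V(u;\nu)\}.$$

This slab has width $2\kappa(u)$ and, by Lemma 1(iii), Gaussian measure at least $1-\delta$. Hence $\kappa(u)\ge z$. Lemma 1(ii), Lemma 3 with $\eta=0$ and Lemma 4 now give $R\ge p+Q_p(z,z)$, together with the assertion about equality.

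*Upper bound.* Apply Lemma 7 with $s=p$, $\tau=\sqrt2z$ and $\lambda_p=z$. For $\beta\in\mathcal G$, conditions (a) and (b) amount to at most one inequality, which has probability $1-\delta$. Condition (c) for $l\beta$ holds with probability tending to one. So patterns are recovered at level $\delta$. Since $\Lambda\in\partial J_\Lambda(\beta)$, inequality (2.4) with $r_0=\varepsilon-Xg+X\Lambda$ bounds the risk by $\mathbb E\|g-\Lambda\|^2=p+Q_p(z,z)$. □

REMARK 3. The optimal penalty in Theorem 8 is the OSCAR penalty

$$\sigma z(\delta)\Big[\sum_i|b_i|+\sum_{i<j}\frac{|b_i-b_j|+|b_i+b_j|}{\sqrt2}\Big].$$

The bracket is the sum of the Euclidean distances from $b$ to the $p^2$ walls.

## 5. Asymptotic minimal risk.

We now require recovery of all patterns in $\Sigma_s$. In this section, $o(1)$ refers to the limit $p/\delta\to\infty$ and is uniform in $1\le s\le p$. This covers both fixed $p$ with $\delta\to0$, as in [2], and $p\to\infty$. Put

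$$\ell_i=\sqrt{2\log(p/\delta)}+2(s-i)\sqrt{\log(s/\delta)},\qquad B=\sum_{i=1}^s\ell_i^2.$$

We need two elementary estimates:

$$B\ge s\ell_1^2/3,\qquad s^3=o(B).\tag{5.1}$$

The first follows from $(s-1)\ell_i\ge(s-i)\ell_1$ when $s\ge2$, and is trivial when $s=1$. The second follows from $B/s^3\ge2s^{-2}\log(p/\delta)+\frac12\log s$.

### 5.1. *The upper bound.*

PROPOSITION 9. *Let $X'X=I_p$, $a=\sqrt{2\log(2p/\delta)}$ and*

$$\lambda_i=\sigma\Big(a+2(s-i)_+\sqrt{\log(s/\delta)}+\frac{p-i}{p}\Big).\tag{5.2}$$

*For every $\beta\in\Sigma_s$ with $\mathrm{gap}(\beta)>\lambda_1+2\sigma a$, SLOPE returns $\mathrm{patt}(\beta)$ with probability at least $1-\delta$. Its risk on $\Sigma_s$ is at most $(1+o(1))\sigma^2B$.*

The last term of (5.2) only serves to make the weights strictly decreasing.

PROOF. We have $\mathbb P(\|g\|_\infty>a)\le pe^{-a^2/2}=\delta/2$. Outside this event, conditions (a) and (c) of Lemma 7 hold. Since $\tau\ge2\sqrt{\log(s/\delta)}$, condition (b) fails in a cluster of size $m$, $2\le m\le s$, with probability at most

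$$\binom m2e^{-m^2\tau^2/16}\le\binom m2\Big(\frac\delta s\Big)^{m^2/4}\le\frac{m\delta}{2s}.$$

These bounds sum to at most $\delta/2$, which proves the first claim.

Let $v_i=\lambda_i$ if $\beta_i\ne0$, and otherwise let $v_i$ be the point of $[-a,a]$ nearest to $g_i$. Then $v\in\partial J_\Lambda(\beta)$. By (2.4) with $r_0=\varepsilon-Xg+Xv$, the risk is at most

$$\mathbb E\|g-v\|^2\le s+\sum_{i\le s}\lambda_i^2+p\,\mathbb E(|g_1|-a)_+^2.$$

The last term is at most $pe^{-a^2/2}\le1$, and $\lambda_i\le\ell_i+3=(1+o(1))\ell_i$ for $i\le s$. □

### 5.2. *Optimality of SLOPE.*

THEOREM 10. *As $p/\delta\to\infty$ with $0<\delta<1/2$, uniformly in $1\le s\le p$,*

$$R^*(\Sigma_s,\delta)=(1+o(1))\,\sigma^2\sum_{i=0}^{s-1}\Big(\sqrt{2\log(p/\delta)}+2i\sqrt{\log(s/\delta)}\Big)^2.$$

*SLOPE with the weights (5.2) and $X'X=I_p$ attains this value to first order.*

PROOF. The sum equals $B$, so the upper bound is Proposition 9. For the lower bound, fix $0<\eta<1/9$ and put $d=\lfloor\eta s\rfloor$ and $k=s-3d$. Let $\mathcal V$ consist of all pattern spaces whose clusters are $k$ singletons, which we mark, and $d$ pairs. These spaces lie in $\Sigma_s$.

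A zero wall has $p-s+d+1\ge\eta p$ zero coordinates, and turning any one of them into a singleton gives a member of $\mathcal V$. A tie wall has $d+1\ge\eta s$ pairs, and splitting any one of them gives a member of $\mathcal V$. Theorem 5 therefore applies with $N_0=\eta p$ and $N_1=\eta s$. For a constant $C_\eta$ depending only on $\eta$,

$$t_0\ge\sqrt{2\log(p/\delta)}-C_\eta,\qquad\sqrt2\,t_1\ge2\sqrt{\log(s/\delta)}-C_\eta.$$

By (5.1), the $3d$ largest terms of $B$ sum to at most $3\eta s\ell_1^2\le9\eta B$. The triangle inequality and (5.1) give

$$\sqrt{Q_k(t_0,t_1)}\ge\Big(\sum_{i>3d}\ell_i^2\Big)^{1/2}-C_\eta s^{3/2}\ge\big(\sqrt{1-9\eta}-o(1)\big)\sqrt B.$$

Thus $R^*(\Sigma_s,\delta)\ge\big((1-9\eta)^2-o(1)\big)B$, and $\eta$ is arbitrary. □

Taking $s=p$ with $\delta$ fixed gives (1.3).

REMARK 4. The cubic growth is caused by convexity. Let $X'X=I_p$ and $\sigma=1$. Among the vectors $b$ with $\|b-X'Y\|_\infty\le a$, choose one with the smallest support and, subject to this, the fewest clusters.

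Suppose that $\|g\|_\infty\le a$ and $\mathrm{gap}(\beta)>4a$. Then $\beta$ is a candidate with the smallest support, and $\|b-\beta\|_\infty\le2a$. So $b$ preserves the signs of $\beta$ and the strict order between its clusters. Since $b$ has no more clusters than $\beta$, the two patterns agree. The risk of this rule on $\Sigma_s$ is at most

$$s\,\mathbb E(a+|g_1|)^2+4p\,\mathbb E\big[g_1^2\mathbf 1_{(|g_1|>a)}\big]=O\big(s\log(p/\delta)\big).$$

REMARK 5. If only supports must be recovered, (2.2) and Lemmas 1 and 2 remain valid for supports and coordinate subspaces. Use all coordinate subspaces of dimension $s-\lfloor\eta s\rfloor$, and give weight zero to the tie walls. This yields the lower bound $(2-o(1))\sigma^2s\log(p/\delta)$ for every convex penalty and every design. Soft thresholding at $\sigma a$ attains it. With no recovery requirement, SLOPE achieves $(2+o(1))\sigma^2s\log(p/s)$ under an orthogonal design when $s/p\to0$ [14].

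### 5.3. *The signal strength needed by SLOPE.*

Consider all designs whose columns have norm at most one, and all weights $\Lambda$. Let $\Delta^*$ be the infimum of the numbers $\Delta>0$ for which one of the resulting SLOPE estimators satisfies

$$\mathbb P\big(\mathrm{patt}(\hat\beta)=\mathrm{patt}(\beta)\big)\ge1-\delta\qquad\text{for all }\beta\in\Sigma_s\text{ with }\mathrm{gap}(\beta)\ge\Delta.\tag{5.3}$$

THEOREM 11. *As $p/\delta\to\infty$ with $0<\delta<1/2$, uniformly in $1\le s\le p$,*

$$\big(1/\sqrt3-o(1)\big)\sigma\ell_1\le\Delta^*\le(3+o(1))\sigma\ell_1.$$

In particular, for $s=p$ and fixed $\delta$, SLOPE needs gaps of order $\sigma p\sqrt{\log p}$ even under the best such design. The rule of Remark 4 needs gaps of order $\sigma\sqrt{\log p}$ only.

PROOF. The upper bound follows from Proposition 9. Assume (5.3), so that patterns are recovered at level $\delta$ on $\Sigma_s$.

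For a pattern $M\in\Sigma_s$, let $C_M$ be the closure of the set of vectors with pattern $M$, and let $W_M=XV_M$. The norm $J_\Lambda$ is linear on $C_M$, and $X$ is injective on $V_M$. So there is a unique $q_M\in W_M$ with $q_M'Xb=J_\Lambda(b)$ on $C_M$. When the true pattern $M$ is recovered, (2.1) gives, as in [2],

$$r(Y)=q_M+P_{W_M}^\perp\varepsilon,\qquad X'r(Y)\in\partial J_\Lambda(M).\tag{5.4}$$

We claim that $\|q_M\|^2\le s\Delta^2$. Put $M_j=(j,j-1,\dots,1,0,\dots,0)'$ for $0\le j\le s$. After a signed permutation of the columns, $C_M\subset C_{M_s}$. Then $q_M$ is a projection of $q_{M_s}$, so it suffices to treat $M_s$.

Let $e_1,\dots,e_s$ be the Gram–Schmidt orthonormalization of the columns $X_1,\dots,X_s$, and put $d_j=X_j'e_j\in(0,1]$. Each $q_{M_j}$ is a projection of $q_{M_s}$, so we may write $q_{M_j}=\sum_{i\le j}h_ie_i$.

If the pattern of $\beta=\Delta M_j$ is recovered, then

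$$0<d_j\hat\beta_j=e_j'X\hat\beta=d_j\Delta+e_j'\varepsilon-h_j.$$

This happens with probability greater than $1/2$, so $h_j<\Delta$.

If the pattern of $\beta=\Delta M_{j-1}$ is recovered, then $X_i'r(Y)=\lambda_i$ for $i<j$. By (2.1), it follows that $X_j'r(Y)\le\lambda_j=X_j'q_{M_j}$. In view of (5.4), this reads $e_j'\varepsilon\le h_j$. It happens with probability greater than $1/2$, so $h_j>0$. The claim follows.

By (5.3) and (5.4), the closed set $A_M=\{x\in W_M^\perp:X'(q_M+x)\in\partial J_\Lambda(M)\}$ has Gaussian measure at least $1/2$. Gaussian isoperimetry [5] gives $\mathbb P(\mathrm{dist}(P_{W_M}^\perp\varepsilon,A_M)>t)\le\bar\Phi(t)$ for $t>0$. By (2.4), the expected squared prediction error at any vector with pattern $M$ is therefore at most

$$\mathbb E\|P_{W_M}\varepsilon-q_M\|^2+\mathbb E\,\mathrm{dist}^2(P_{W_M}^\perp\varepsilon,A_M)\le s+s\Delta^2+\tfrac12.$$

Theorem 10 and (5.1) now imply $s\Delta^2\ge(1-o(1))B\ge(1-o(1))s\ell_1^2/3$. □

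## APPENDIX A: PROOFS

### A.1. Proof of Lemma 3.

Let $\theta\sim\gamma_W$ and $\rho_{ab}=\nu_a'\nu_b$, and define

$$T(\theta)=\sum_bw_b\,\mathrm{sign}(\nu_b'\theta)\,\nu_b.$$

Sheppard's formula $\mathbb E[\mathrm{sign}(\nu_a'\theta)\,\mathrm{sign}(\nu_b'\theta)]=\frac2\pi\arcsin\rho_{ab}$ shows that $\mathbb E\|T(\theta)\|^2=Q$. We will prove that, for each $b$,

$$\mathbb E\big[\mathrm{sign}(\nu_b'\theta)\,\nu_b'\nabla\varphi(\theta)\big]\ge(1-2\eta)\sum_aw_a\psi(\rho_{ab}).\tag{A.1}$$

This gives $\mathbb E[T(\theta)'\nabla\varphi(\theta)]\ge(1-2\eta)Q$. The Cauchy–Schwarz inequality then yields $\mathbb E\|\nabla\varphi(\theta)\|^2\ge(1-2\eta)^2Q$, which implies the lemma.

Write $\theta=y+x\nu_b$ with $y\in H_b$. Let $G_y$ be the right derivative of $x\mapsto\varphi(y+x\nu_b)$. It is bounded and nondecreasing. By Fubini's theorem, the left side of (A.1) equals

$$\int_{H_b}\int_{\mathbb R}\bar\Phi(|x|)\,dG_y(x)\,\gamma_{H_b}(dy).\tag{A.2}$$

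We bound the nonnegative measure $dG_y$ from below by some of its atoms.

If $\rho_{ab}\ne0$, the line $y+\mathbb R\nu_b$ meets $H_a$ in a single point $u_a(y)$, and $u_a:H_b\to H_a$ is a linear bijection. For almost every $y$, the points $u_a(y)$ are distinct for distinct $a$, and the restriction of $\varphi$ to $H_a$ is differentiable at $u=u_a(y)$. All subgradients of $\varphi$ at $u$ then have the same projection onto $H_a$. Thus $\partial\varphi(u)$ is a segment parallel to $\nu_a$ of length $2\kappa_a(u)$, and the corresponding atom of $dG_y$ has mass $2|\rho_{ab}|\kappa_a(u)$.

The inverse of $u_a$ is the orthogonal projection from $H_a$ onto $H_b$. Its Jacobian is $|\rho_{ab}|$, and $\|y\|^2=\|u\|^2-(\nu_b'u)^2$. After this change of variables, the atoms on $H_a$ contribute to (A.2) the amount

$$\rho_{ab}^2\int_{H_a}\kappa_a(u)\,\omega(\nu_b'u)\,\gamma_{H_a}(du),\qquad\omega(x)=2\bar\Phi(|x|)e^{x^2/2}\in(0,1].\tag{A.3}$$

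For the particular function $\theta\mapsto|\nu_a'\theta|$, the kink is identically $1$ and these atoms account for all of (A.2). Sheppard's formula therefore shows that

$$\rho_{ab}^2\int_{H_a}\omega(\nu_b'u)\,\gamma_{H_a}(du)=\psi(\rho_{ab}).$$

For the given $\varphi$, it follows that (A.3) is at least $w_a\big(\psi(\rho_{ab})-\eta\rho_{ab}^2\big)$. Since $\rho^2\le\frac\pi2\psi(\rho)\le2\psi(\rho)$, summing over $a$ proves (A.1). □

### A.2. Proof of Lemma 4.

Define linearly independent vectors $v_1,\dots,v_k\in XV$ by $c_i(b)=v_i'Xb$ for $b\in V$. The walls have normals proportional to $v_i$ and to $v_i\pm v_j$. The power series of $\psi$ contains only even powers and has nonnegative coefficients. Hence $\psi(\rho)$ is a nonnegative, increasing and convex function of $\rho^2$. We keep three disjoint groups of terms of $Q$ and discard the others. Assume first that $\alpha_0=\alpha_1=0$.

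*Diagonal terms.* Since $\psi(1)=1$, these contribute $kt_0^2+k(k-1)t_1^2$.

*Squares.* For $i<j$, consider the four pairs formed by one of $v_i,v_j$ and one of $v_i\pm v_j$. Let $c$ be the cosine of the angle between $v_i$ and $v_j$, and put $\zeta=2v_i'v_j/(\|v_i\|^2+\|v_j\|^2)$, so that $|\zeta|\le|c|<1$. The four squared cosines sum to

$$\frac{1+c^2+2\zeta}{1+\zeta}+\frac{1+c^2-2\zeta}{1-\zeta}=2+\frac{2(c^2-\zeta^2)}{1-\zeta^2}\ge2.$$

Each pair occurs twice in $Q$. By Jensen's inequality, each of the $\binom k2$ squares contributes at least $8\psi(1/\sqrt2)\,t_0t_1=2\sqrt2\,t_0t_1$.

*Triangles.* For $i<j<l$ and signs $\xi_1,\xi_2$, the three vectors

$$v_i-\xi_1v_j,\qquad v_i-\xi_2v_l,\qquad\xi_1v_j-\xi_2v_l$$

lie in a plane. Different triangles share no pair of walls. The Gram matrix of the three unit normals has trace $3$ and rank $2$, so its squared Frobenius norm is at least $9/2$; this is Welch's bound [17]. The three squared cosines thus sum to at least $3/4$. By Jensen's inequality, each of the $4\binom k3$ triangles contributes at least $6\psi(1/2)\,t_1^2=t_1^2$.

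Adding the three groups gives

$$Q\ge kt_0^2+k(k-1)t_1^2+2\sqrt2\binom k2t_0t_1+4\binom k3t_1^2=Q_k(t_0,t_1).$$

In the general case, discard every square and triangle that contains an excepted wall. All walls of one type belong to equally many squares and to equally many triangles. We therefore lose a fraction at most $2\alpha_0+2\alpha_1$ of the squares and at most $3\alpha_1$ of the triangles. We also lose fractions $\alpha_0$ and $\alpha_1$ of the two kinds of diagonal terms. This proves the inequality.

In the equality case, the unused terms for the pairs $(v_i,v_j)$ and $(v_i+v_j,v_i-v_j)$ must vanish. The $v_i$ are then orthogonal and of equal length. When $V=\mathbb R^p$ and $k=p$, their Gram matrix is $(X'X)^{-1}$, up to the order and signs of the coordinates. Hence $X'X$ is a multiple of $I_p$. □
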